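# Limits to the Acceleration of Componentwise MM Algorithms for Penalized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Majorization-minimization (MM) algorithms for penalized regression often use a separable surrogate, so that each coefficient can be updated on its own. Iterated soft thresholding is the simplest example. For a lasso problem whose Gram matrix has condition number $\kappa$, it reduces the optimization error by a factor $\epsilon$ within about $(\kappa/2)\log(1/\epsilon)$ iterations. Considerable effort has gone into designing better separable surrogates.

We show that, in the worst case, such efforts can save only a constant factor. For the lasso, SCAD and MCP penalties, among others, we construct least squares problems with $O(\kappa\log(1/\epsilon))$ predictors on which every MM algorithm with separable surrogates, started at zero, needs $(1/16-o(1))\,\kappa\log(1/\epsilon)$ iterations as $\kappa\to\infty$ and $\epsilon\to0$. The surrogates may be nonquadratic or nonsmooth, and may be chosen at each iteration with knowledge of the solution. We also show that much more can be saved on other designs. Suppose the penalty is convex and separable, the design has full column rank, and one unpenalized column has absolute cosine at least $\tau>0$ with every other column. Then there exist convex separable surrogates that reach the exact minimizer in $O(\tau^{-2}\{\sqrt\kappa+\log(1/\tau)\})$ iterations, in any dimension.

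## 1 Introduction

In high-dimensional regression, an optimization method is attractive when it avoids matrix inversion and updates the coefficients separately. The MM principle delivers both properties, together with monotone descent, whenever the objective is majorized by a sum of univariate functions (e.g., De Pierro, 1995; Becker et al., 1997; Erdoğan and Fessler, 1999; Daubechies et al., 2004). Schifano, Strawderman and Wells (2010), hereafter SSW, develop this idea for a broad class of nonsmooth penalties. Their framework leaves the surrogate largely unspecified. One choice turns each iteration of their MIST algorithm into a single soft-thresholding operation, and another, which is not quadratic, gives componentwise updates for Poisson regression. SSW observe that convergence can be slow, and they suggest that tailoring the algorithm to the problem could improve its rate.

In this paper we ask how much can be gained by tailoring the surrogate while keeping it separable. No other restriction is imposed. This freedom matters, because nonquadratic surrogates can reproduce over-relaxation, which lowers the iteration count from order $\kappa$ to order $\sqrt\kappa$ on the standard ill-conditioned test problems.

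Our main result is that, in high dimensions, there are designs on which no such gain is possible. For the lasso, the worst-case iteration count of MIST is asymptotically within a factor of eight of that of the best sequence of separable surrogates. The lower bounds known to us either have the smaller order $\sqrt\kappa\log(1/\epsilon)$ or assume a particular form of update; see Remark 3.3.

A second result concerns convex penalties and designs with an unpenalized column that is substantially correlated with all the others. There we determine the optimal iteration count up to constant factors and show that it is $O(\sqrt\kappa)$, even for exact minimization. Throughout we count iterations only and ignore the cost of finding the surrogates. This strengthens the lower bound, but it makes the second result an existence theorem rather than a practical method.

Section 2 defines the class of algorithms and characterizes its steps. Section 3 gives the lower bound and the design behind it. Section 4 treats designs on which acceleration is possible, and Section 5 discusses what remains open. The Appendix contains the proofs.

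## 2 Componentwise MM algorithms

Consider the objective function

$$
\xi(\beta)=\tfrac12\|y-X\beta\|^2+\sum_{j=1}^p q_j(\beta_j),\qquad \beta\in\mathbb R^p, \tag{1}
$$

and write $\xi^*=\inf\xi$. We call the problem *$\kappa$-conditioned* if the columns of $X$ have unit length and the extreme eigenvalues of $X^TX$ satisfy $\lambda_{\max}\le\kappa\lambda_{\min}$. For the lower bound, the penalties need only satisfy the following condition:

**(P)** Each $q_j$ is real-valued and nonnegative, $q_j(0)=0$, and $q_j(u)=o(u^2)$ as $|u|\to\infty$.

Every penalty satisfying condition (P1) of SSW satisfies (P). This includes the lasso, the adaptive lasso with given weights, SCAD and MCP. The choice $q_j\equiv0$ is also allowed.

A *separable surrogate* at $\alpha$ is a function $K(\beta)=\sum_jK_j(\beta_j)$, with $K_j:\mathbb R\to(-\infty,\infty]$, such that $K\ge\xi$ and $K(\alpha)=\xi(\alpha)$. The move from $\alpha$ to $\alpha+\delta$ is a *componentwise MM step* if, for some such surrogate,

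$$
K_j(\alpha_j+\delta_j)\le K_j(\alpha_j),\qquad j=1,\dots,p. \tag{2}
$$

In particular, (2) holds whenever $\alpha+\delta$ minimizes $K$. A *componentwise MM sequence* $\beta^{(0)},\beta^{(1)},\dots$ is any sequence of such steps. Its surrogates may depend in any way on the data, the iteration number and the solution.

The single-update MIST algorithm (SSW, Theorem 3.4) generates such a sequence. So does any algorithm based on diagonal quadratic majorizers, fixed or adaptive, or on the convexity inequality of De Pierro (1995) with arbitrary weights.

For convex penalties, the class also contains proximal gradient steps of any length $\gamma\le2/\lambda_{\max}$. Indeed, if $g$ is the gradient of the least squares term at $\alpha$, the optimality condition for such a step gives

$$
g_j\delta_j+\delta_j^2/\gamma+q_j(\alpha_j+\delta_j)-q_j(\alpha_j)\le0.
$$

This implies (2) for the usual surrogate with curvature $\lambda_{\max}$.

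The class has a simple description that does not mention surrogates. For $S\subseteq\{1,\dots,p\}$, let $\delta_S$ equal $\delta$ on $S$ and zero elsewhere. A proof is given in Appendix A.1.

**Proposition 2.1.** *Let $\xi:\mathbb R^p\to\mathbb R$.*

*(i) The move from $\alpha$ to $\alpha+\delta$ is a componentwise MM step if and only if*

$$
\xi(\alpha+\delta_S)\le\xi(\alpha)\quad\text{for every }S\subseteq\{1,\dots,p\}. \tag{3}
$$

*(ii) Suppose $\xi$ is convex and (3) is strict whenever $\delta_S\ne0$. Then $\alpha+\delta$ is the unique minimizer of a finite, convex, separable surrogate at $\alpha$ that exceeds $\xi$ at every point other than $\alpha$.*

## 3 A lower bound for arbitrary separable surrogates

### 3.1 The main result

For a sequence started at $\beta^{(0)}=0$, define the relative error

$$
R_k=\frac{\xi(\beta^{(k)})-\xi^*}{\xi(0)-\xi^*}.
$$

The following theorem is proved in Appendix A.3.

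**Theorem 3.1.** *Let the penalties satisfy (P). The constants below do not depend on the penalties.*

*(i) For each $\iota>0$ there is a constant $C$ with the following property. For all $\kappa\ge C$, $k\ge0$ and $p\ge C(\kappa+k)$, there is a $\kappa$-conditioned problem with $p$ predictors on which every componentwise MM sequence started at zero satisfies*

$$
R_k\ge C^{-1}\exp\{-(16+\iota)k/\kappa\}.
$$

*(ii) There are absolute constants $c,C>0$ with the following property. For all $\kappa\ge C$ and $C\le\log(1/\epsilon)\le p$, there is a $\kappa$-conditioned problem with $p$ predictors on which every componentwise MM sequence started at zero has $R_k>\epsilon$ for all*

$$
k\le c\,\min\Big\{\kappa\log(1/\epsilon),\ \sqrt{p\,\kappa\log(1/\epsilon)}\Big\}.
$$

In each part, a single problem defeats all sequences. The bounds therefore apply to randomized algorithms, and to algorithms that are given the minimizer in advance.

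For comparison, we use a result of Taylor et al. (2018). For a convex penalty, a proximal gradient step of length $\gamma\le2/\lambda_{\max}$ multiplies $\xi-\xi^*$ by at most

$$
\max\{(1-\gamma\lambda_{\min})^2,\ (1-\gamma\lambda_{\max})^2\}.
$$

For the lasso, MIST is this iteration. At the upper limit $\gamma=1/\lambda_{\max}$ of the step lengths in SSW, it gives $R_k\le e^{-2k/\kappa}$. The relaxed choice $\gamma=2/(\lambda_{\max}+\lambda_{\min})$ gives $R_k\le e^{-4k/\kappa}$. Combining these bounds with Theorem 3.1(i) yields the following.

**Corollary 3.2.** *Fix a lasso penalty. Let $T(\kappa,\epsilon)$ be the least $k$ such that every $\kappa$-conditioned problem, of any dimension, admits a componentwise MM sequence from zero with $R_k\le\epsilon$. As $\kappa\to\infty$ and $\epsilon\to0$,*

$$
\frac1{16}-o(1)\ \le\ \frac{T(\kappa,\epsilon)}{\kappa\log(1/\epsilon)}\ \le\ \frac14+o(1).
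$$

*MIST with $\gamma=1/\lambda_{\max}$ needs at most $(8+o(1))\,T(\kappa,\epsilon)$ iterations on every such problem.*

**Remark 3.3.** The closest earlier lower bounds are of two kinds.

The tridiagonal example of Nesterov (2004, Section 2.1.4) gives the order $\sqrt\kappa\log(1/\epsilon)$. Its argument extends to the present class, since (3) prevents an unpenalized coordinate from moving while its partial derivative is zero. It cannot give more, because it also applies to momentum methods, which attain that order.

Arjevani et al. (2016) obtain the order $\kappa\log(1/\epsilon)$ for stationary linear one-step iterations with diagonal inversion matrices. This covers a fixed diagonal quadratic majorizer. Theorem 3.1 reaches the same order without stationarity, linearity or smoothness of the update.

On the constructive side, Kim et al. (2013), McGaffin and Fessler (2015), Qu et al. (2022) and Kunstner et al. (2023) give methods for choosing diagonal majorizers or scalings. These can help greatly on particular designs, which is consistent with a worst-case bound.

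### 3.2 An unfavorable design

The familiar ill-conditioned examples cannot be used to prove Theorem 3.1. Suppose there is no penalty and the columns split into two groups, each consisting of mutually orthogonal vectors. This happens when $p=2$ or when $X^TX$ is tridiagonal. Over-relaxing one group by any factor in $(0,2)$ then satisfies (3). By the theory of Young (1954), alternating between the groups with the optimal factor gives the asymptotic rate $1-\Theta(\kappa^{-1/2})$.

We therefore replace each variable in Nesterov's example by a large block of predictors that are almost orthogonal but nearly sum to zero. Fix integers $n\ge1$ and $b\ge3$ and a number $\theta\in(0,1]$. Set

$$
\mu=1/\kappa,\qquad D=\frac{\mu}{4\sinh^2(\theta/2)}.
$$

Let $H$ be the $n\times n$ tridiagonal matrix with diagonal entries $\mu+2D$ and adjacent entries $-D$. With $J=\mathbf 1_b\mathbf 1_b^T/b$, define

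$$
A=I_n\otimes(I_b-J)+H\otimes J. \tag{4}
$$

Every diagonal entry of $A$ equals $a_0=1-(1-\mu-2D)/b$. For a signal size $t>0$, take

$$
X=(A/a_0)^{1/2},\qquad y=X\beta^\circ,\qquad \beta^\circ=m^\circ\otimes\mathbf 1_b,\qquad
m_i^\circ=t\,\frac{\sinh\{(n+1-i)\theta\}}{\sinh\{(n+1)\theta\}}. \tag{5}
$$

The next result is proved in Appendix A.2.

**Proposition 3.4.** *Let the penalties satisfy (P), let $s\in(0,1]$, and suppose that*

$$
\sigma=s(1-1/b)-\mu-4D\cosh^2\theta>0.
$$

*Define*

$$
G=\frac{1+2s/b+16\mu\cosh^2(\theta/2)/\sigma}{1-2s/b},\qquad
c_\theta=e^{-2\theta}(1-e^{-2\theta})^2\sinh^2(\theta/2).
$$

*Then problem (5) is $\kappa$-conditioned. For all sufficiently large $t$, every componentwise MM sequence started at zero satisfies*

$$
R_k\ge c_\theta e^{-2n\theta}\qquad\text{whenever}\qquad G^k\le c_\theta e^{2n\theta}.
$$

The proof has two ingredients. First, we add the single-coordinate inequalities in (3) over a block. Because the correlations within the block are negative, this shows that shifting the block mean by $\Delta$ uses up an amount of objective value proportional to $\Delta^2$, apart from an error of order $1/b$. This acts as a friction that no surrogate can remove.

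Second, an algorithm may store objective value in the differences between coefficients within a block and spend it later. To control this, we keep a separate account for each block and show that stored value travels slowly along the chain.

The exponential weights used in the second part are borrowed from heat kernel estimates (Gaffney, 1959; Davies, 1992). Equicorrelated matrices have previously been used to compare orderings in coordinate descent (Gürbüzbalaban et al., 2020; Sun and Ye, 2021).

**Remark 3.5.** When $s=1$, the proof uses (3) only for singletons. Theorem 3.1(i) therefore holds for any parallel update in which no coordinate's move, made alone, would increase the objective.

**Remark 3.6.** A large $t$ serves only to make the penalty at $\beta^\circ$ negligible, and it is unnecessary for the lasso. Adding $\lambda X^{-1}\mathbf 1$ to $y$ has the same effect on (1), up to a constant, as replacing $\lambda|u|$ by $\lambda(|u|-u)$. The latter penalty satisfies (P) and vanishes at $\beta^\circ$. With this response, Proposition 3.4 holds for every $t>0$.

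## 4 Example: finite termination with an unpenalized intercept

We now show that nonquadratic surrogates can do much better on a large class of designs. As in SSW, add an unpenalized coefficient $\beta_0$:

$$
\xi(\beta_0,\beta)=\tfrac12\|y-\beta_0x_0-X\beta\|^2+\sum_{j=1}^pq_j(\beta_j). \tag{6}
$$

Here $x_0$ and the columns $x_1,\dots,x_p$ of $X$ have unit length. Put

$$
a_j=x_0^Tx_j,\qquad \tau=\min_{1\le j\le p}|a_j|.
$$

If $x_0$ is the constant column, then $\tau>0$ means that no predictor has mean zero.

Let $\phi(\beta)=\min_{\beta_0}\xi(\beta_0,\beta)$, and suppose that $\phi$ has a unique minimizer $\hat\beta$. Define

$$
r(\beta)=\sqrt{2\{\phi(\beta)-\phi(\hat\beta)\}},\qquad
L=\sup_{\beta\ne\hat\beta}\frac{\|\beta-\hat\beta\|_1}{r(\beta)}.
$$

Let $T_0$ be the least integer such that, from every starting value, some componentwise MM sequence reaches the minimizer of (6) exactly within $T_0$ steps. The following theorem is proved in Appendix A.4.

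**Theorem 4.1.** *Suppose each $q_j$ is finite and convex, $\tau>0$ and $L<\infty$. Then, for an absolute constant $C$,*

$$
\frac{\tau L}{2}\ \le\ T_0\ \le\ C\left\{\frac L\tau+\frac{\log(2/\tau)}{\tau^2}\right\}.
$$

*The upper bound is achieved by finite, convex, strictly majorizing separable surrogates, each of which has the next iterate as its unique minimizer.*

*If the Gram matrix of $[x_0,X]$ has finite condition number $\kappa$, then $L\le\sqrt\kappa/\tau$, and hence $T_0=O(\tau^{-2}\{\sqrt\kappa+\log(1/\tau)\})$.*

The theorem covers the lasso, the elastic net and their adaptive versions. When $\tau$ is bounded away from zero, it determines $T_0$ for each individual problem up to constant factors.

The order $\sqrt\kappa$ cannot be lowered. Take a lasso penalty, let $p$ be even, and let all $p+1$ columns have pairwise inner product $\tau\in[1/2,1)$. Moving far from $\hat\beta$ along a vector with equally many entries $+1$ and $-1$ shows that $L^2\ge p/(1-\tau)\ge\kappa/2$. Thus $T_0\ge\sqrt\kappa/6$.

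In the construction, $\beta_0$ jumps across its conditional optimum at every iteration. This tilts the objective in each of the other coordinates, first one way and then the other, and so permits long moves. Part of the resulting decrease in $\phi$ is used to enlarge the next jump. The oscillation of the intercept thus plays the role of momentum, although $\xi$ decreases at every step.

**Remark 4.2.** Theorem 3.2 of SSW asserts that iterated soft thresholding itself terminates finitely. That statement is too strong. For $\frac12(\beta-2)^2+|\beta|$ with step length $1/2$, the iterates from zero are $1-2^{-k}$. The finite convergence proved by Hale et al. (2008) concerns zero components and signs.

Theorem 4.1 gives a setting in which other separable surrogates do terminate. Without an assumption such as the one on $\tau$, there is no dimension-free bound. Taking $\log(1/\epsilon)=p$ in Theorem 3.1(ii) shows that exact minimization can require $cp\sqrt\kappa$ steps for large $p$ and $\kappa$.

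## 5 Discussion

The slow convergence of MIST on unfavorable high-dimensional designs is a consequence of separability. It cannot be blamed on the particular quadratic bound that the algorithm uses. A worst-case guarantee of better order requires leaving the class, for example through extrapolation (Beck and Teboulle, 2009) or through surrogates that couple the coefficients. The SQUAREM procedure of Varadhan and Roland (2008), which SSW found effective, is an extrapolation method and is not subject to our bound.

Several questions remain. The constant in Corollary 3.2 is located only between $1/16$ and $1/4$. We do not know whether Theorem 3.1(ii) has the correct order when $p$ is much smaller than $\kappa\log(1/\epsilon)$. For nonconvex penalties we prove lower bounds only. Finally, the surrogates of Theorem 4.1 are nonsmooth, and they are found by solving auxiliary convex problems that may be as costly as the original one. It would be useful to know whether inexpensive surrogates can exploit the same mechanism.

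## A Appendix

Section A.1 establishes the characterization of componentwise steps. Sections A.2 and A.3 prove the lower bound, and Section A.4 proves the finite termination result. None of these proofs relies on the works cited above.

### A.1 Proof of Proposition 2.1

(i) If (2) holds, then $\xi(\alpha+\delta_S)\le K(\alpha+\delta_S)\le K(\alpha)=\xi(\alpha)$. Conversely, suppose (3) holds. Let $K_j$ equal $\xi(\alpha)/p$ on $\{\alpha_j,\alpha_j+\delta_j\}$ and $+\infty$ elsewhere. This defines a separable surrogate satisfying (2).

(ii) Let $M=\{j:\delta_j\ne0\}$, and choose $c>0$ such that $\xi(\alpha+\delta_S)\le\xi(\alpha)-2c|S|$ for all $S\subseteq M$. Let $Q$ be the axis-parallel box with opposite corners $\alpha$ and $\alpha+\delta$.

Given $\beta$, let $\bar\beta$ be its projection onto $Q$ and put $d_j=|\beta_j-\bar\beta_j|$, which is a convex function of $\beta_j$ alone. For $j\in M$, write $\bar\beta_j=\alpha_j+t_j\delta_j$ with $t_j\in[0,1]$. An affine upper bound on a convex function at the vertices of $Q$ holds throughout $Q$, so

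$$
\xi(\bar\beta)\le\xi(\alpha)-2c\sum_{j\in M}t_j.
$$

With $\mathbf e_j$ the $j$th unit vector, define

$$
\Psi(d)=p^{-1}\max_{x\in Q,\ j,\ \pm}\{\xi(x\pm pd\,\mathbf e_j)-\xi(x)\}.
$$

This function is finite, convex and even, and $\Psi(0)=0$. It is therefore nondecreasing on $[0,\infty)$. Since $\beta$ is the average of the $p$ points $\bar\beta+p(\beta_j-\bar\beta_j)\mathbf e_j$, we have $\xi(\beta)\le\xi(\bar\beta)+\sum_j\Psi(d_j)$.

Choose $c'>0$ with $c'>c/|\delta_j|$ for all $j\in M$, and set

$$
K(\beta)=\xi(\alpha)-c\sum_{j\in M}\frac{\beta_j-\alpha_j}{\delta_j}+\sum_{j=1}^p\{\Psi(d_j)+c'd_j\}.
$$

Then $K$ is finite, convex and separable, and $K(\alpha)=\xi(\alpha)$. Its $j$th component is uniquely minimized at $\alpha_j+\delta_j$. Finally, $(\beta_j-\alpha_j)/\delta_j\le t_j+d_j/|\delta_j|$ for $j\in M$, so

$$
K(\beta)-\xi(\beta)\ge\sum_{j\in M}\{ct_j+(c'-c/|\delta_j|)d_j\}+c'\sum_{j\notin M}d_j.
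$$

The right side is positive unless $\beta=\alpha$. $\square$

### A.2 Proof of Proposition 3.4

The eigenvalues of $A$ are $1$ and the eigenvalues of $H$. The latter lie in $[\mu,\mu+4D]$, and $\sigma>0$ implies $\mu+4D<1$. The columns of $X$ have unit length, so the problem is $\kappa$-conditioned.

*Decomposing the objective.* Index the coordinates by $(i,j)$, where $i\le n$ is the block and $j\le b$. Let $\langle\cdot\rangle_i$ denote the average over block $i$. For a given $\beta$, define

$$
m_i=\langle\beta\rangle_i,\qquad e_{ij}=\beta_{ij}-m_i,\qquad E_i=\tfrac12\langle e^2\rangle_i,\qquad U_i=E_i+a_0\langle q(\beta)\rangle_i.
$$

By (P), $U_i\ge E_i\ge0$. Put $m_0=t$, $m_{n+1}=0$ and $d_i=m_{i+1}-m_i$, and let

$$
F(\beta)=\sum_{i=1}^n\Big(E_i+\frac\mu2m_i^2\Big)+\frac D2\sum_{i=0}^nd_i^2.
$$

The function $bF$ has Hessian $A$. Its $(i,j)$ partial derivative is $e_{ij}+\gamma_i$, where

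$$
\gamma_i=\mu m_i+D(d_{i-1}-d_i).
$$

Since $\mu+2D=2D\cosh\theta$, these derivatives vanish at $\beta^\circ$. Hence

$$
a_0\xi(\beta)=b\{F(\beta)-F(\beta^\circ)\}+a_0\sum_{i,j}q_{ij}(\beta_{ij}). \tag{7}
$$

*An inequality for each block.* Consider one componentwise MM step $\delta$, and mark values after the step with a prime. Write $\delta_{ij}=\Delta_i+\zeta_{ij}$, where $\Delta_i=m_i'-m_i$ and $\zeta=e'-e$. Then

$$
E_i'-E_i=\langle e\zeta\rangle_i+\tfrac12\langle\zeta^2\rangle_i,\qquad \langle\zeta^2\rangle_i\le4(E_i+E_i').
$$

Applying (3) to the singleton $(i,j)$, and using (7) and $a_0\ge1-1/b$, gives

$$
(e_{ij}+\gamma_i)\delta_{ij}+\tfrac12(1-1/b)\delta_{ij}^2+a_0\{q_{ij}(\beta_{ij}')-q_{ij}(\beta_{ij})\}\le0.
$$

Both $e$ and $\zeta$ average to zero on each block. Averaging over $j$ therefore yields

$$
U_i'-U_i+\gamma_i\Delta_i+\tfrac12(1-1/b)\Delta_i^2\le\frac{\langle\zeta^2\rangle_i}{2b}\le\frac2b(U_i+U_i'). \tag{8}
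$$

Applying (3) instead to the whole of block $i$ gives

$$
U_i'-U_i+\gamma_i\Delta_i\le-\tfrac12H_{ii}\Delta_i^2\le0. \tag{9}
$$

Adding $s$ times (8) to $1-s$ times (9), we obtain

$$
U_i'-U_i+\gamma_i\Delta_i\le-\frac s2(1-1/b)\Delta_i^2+\frac{2s}b(U_i+U_i'). \tag{10}
$$

*A weighted sum over the blocks.* Let $z=e^{2\theta}$ and define

$$
\Phi=\sum_{i=1}^nz^{2i}\Big(U_i+\frac\mu2m_i^2\Big)+\frac D2\sum_{i=0}^nz^{2i+1}d_i^2.
$$

Put $u_i=z^i\Delta_i$, with $\Delta_0=\Delta_{n+1}=0$, and put $v_i=z^{i+1/2}d_i$. Note that $D\|v\|^2\le2\Phi$. Summation by parts gives$$
\sum_{i=1}^nz^{2i}(\gamma_i-\mu m_i)\Delta_i=D\sum_{i=0}^nd_i(z^{2i+2}\Delta_{i+1}-z^{2i}\Delta_i).
$$

Expand the squares in $\Phi'$, and use this identity together with $z^{1/2}-z^{-1/2}=2\sinh\theta$. The result is

$$
\begin{aligned}
\Phi'-\Phi={}&\sum_{i=1}^nz^{2i}(U_i'-U_i+\gamma_i\Delta_i)+\frac\mu2\|u\|^2\\
&-2D\sinh\theta\sum_{i=0}^nv_i(u_i+u_{i+1})+\frac D2\sum_{i=0}^n(e^{-\theta}u_{i+1}-e^\theta u_i)^2.
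\end{aligned}
$$

The last two terms are at most $4D\sinh\theta\,\|u\|\|v\|$ and $2D\cosh^2\theta\,\|u\|^2$, respectively. We bound the first term by (10) and then maximize over $\|u\|$:

$$
\begin{aligned}
\Phi'-\Phi&\le\frac{2s}b(\Phi+\Phi')-\frac\sigma2\|u\|^2+4D\sinh\theta\,\|u\|\|v\|\\
&\le\frac{2s}b(\Phi+\Phi')+\frac{16D\sinh^2\theta}{\sigma}\,\Phi.
\end{aligned}
$$

Since $D\sinh^2\theta=\mu\cosh^2(\theta/2)$ and $2s/b<1$, this says that $\Phi'\le G\Phi$.

*The error in the last block.* At $\beta=0$ we have $\Phi=Dzt^2/2$. After $k$ steps, therefore,

$$
m_n^2\le\frac{2\Phi}{\mu z^{2n}}\le\frac{t^2e^{2\theta}e^{-4n\theta}G^k}{4\sinh^2(\theta/2)}.
$$

If $G^k\le c_\theta e^{2n\theta}$, this gives $|m_n|\le\frac12t(1-e^{-2\theta})e^{-n\theta}$. On the other hand, (5) gives $m_n^\circ\ge t(1-e^{-2\theta})e^{-n\theta}$. Since $H\succeq\mu I$,

$$
F(\beta^{(k)})-F(\beta^\circ)\ge\frac\mu2(m_n-m_n^\circ)^2\ge\frac{Dt^2}2\,e^{2\theta}c_\theta e^{-2n\theta}.
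$$

By (P), $0\le\xi^*\le\xi(\beta^\circ)=o(t^2)$ as $t\to\infty$. Because $e^{2\theta}>1$, it follows from (7) that

$$
a_0\{\xi(\beta^{(k)})-\xi^*\}\ge\frac{bDt^2}2\,c_\theta e^{-2n\theta}
$$

once $t$ exceeds a threshold that depends neither on $k$ nor on the sequence. The case $k=0$ shows that $\xi(0)>\xi^*$. Finally, $a_0\{\xi(0)-\xi^*\}\le bF(0)=bDt^2/2$. Dividing the two bounds proves the result. $\square$

### A.3 Proof of Theorem 3.1

It suffices to use $nb\le p$ predictors. Any others can be taken to be orthonormal, and orthogonal to $y$ and to the original columns. This leaves the condition number unchanged, since $\lambda_{\min}\le1\le\lambda_{\max}$. It adds to $\xi$ a nonnegative function of the new coefficients that vanishes at zero. Hence $\xi(0)$ and $\xi^*$ are unchanged, as is (3) for subsets of the original coordinates.

(i) Choose $\theta\in(0,1]$ with $16\cosh^2(\theta/2)\le16+\iota/3$. Take $s=1$ and $b=\lceil12\kappa/\iota\rceil$. As $\kappa\to\infty$, we have $\sigma\to1$ and

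$$
\kappa\log G\to16\cosh^2(\theta/2)+\iota/3.
$$

For large $\kappa$, Proposition 3.4 therefore applies with $\log G\le(16+\iota)/\kappa$.

Let $n$ be the least integer with $c_\theta e^{2n\theta}\ge G^k$. It is positive because $c_\theta<1$. By minimality,

$$
R_k\ge c_\theta e^{-2n\theta}\ge c_\theta^2e^{-2\theta}G^{-k}.
$$

Moreover, $n=O(1+k/\kappa)$, so $nb=O(\kappa+k)$. All constants depend only on $\iota$.

(ii) Write $\ell=\log(1/\epsilon)$ and take

$$
\theta=1,\qquad n=\lfloor\ell/4\rfloor,\qquad b=\min\{\lfloor p/n\rfloor,\lfloor\kappa\rfloor\},\qquad s=\sqrt{b/\kappa}.
$$

Then $b\ge4$, $nb\le p$ and $2/\sqrt\kappa\le s\le1$. Since $D=O(1/\kappa)$, we have $\sigma\ge s/2$ for large $\kappa$. Both $s/b$ and $\mu/s$ equal $(b\kappa)^{-1/2}$. Thus $\log G\le C_1(b\kappa)^{-1/2}$ for an absolute constant $C_1$.

For large $\ell$, we have $c_\theta e^{2n}\ge e^n$ and $c_\theta e^{-2n}>\epsilon$. Proposition 3.4 then gives $R_k>\epsilon$ for all $k\le n\sqrt{b\kappa}/C_1$. The result follows from $n\ge\ell/8$ and $b\ge\frac12\min\{p/n,\kappa\}$. $\square$

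### A.4 Proof of Theorem 4.1

Put $w=\beta_0+a^T\beta-x_0^Ty$, so that

$$
\xi=\tfrac12w^2+\phi(\beta).
$$

The function $\phi$ is the penalty plus a quadratic with Hessian $B=X^TX-aa^T$. As $B$ is the Gram matrix of vectors of length at most one, $|B_{ij}|\le1$. We call the points in (3) the *vertices* of a step, and we call the step *strict* if it meets the condition of Proposition 2.1(ii).

*The bound on $L$.* Let $\lambda_{\min}>0$ and $\lambda_{\max}$ be the extreme eigenvalues of the Gram matrix of $[x_0,X]$. Its Schur complement $B$ satisfies $B\succeq\lambda_{\min}I$. Strong convexity then gives $r(\beta)^2\ge\lambda_{\min}\|\beta-\hat\beta\|^2$, so $L^2\le p/\lambda_{\min}$. Also $\lambda_{\max}\ge\|X^Tx_0\|^2\ge p\tau^2$. Hence $L^2\le\kappa/\tau^2$.

*The lower bound.* Start at any $\beta\ne\hat\beta$ with $w=0$, and put $r_0=r(\beta)$. Every vertex of every subsequent step has $|w|\le r_0$.

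Suppose a step changes $\beta$ by $\eta$. At the vertices given by $\{j:a_j\eta_j>0\}$ and $\{j:a_j\eta_j<0\}$, the values of $w$ differ by $\sum_j|a_j\eta_j|\ge\tau\|\eta\|_1$. Thus $\|\eta\|_1\le2r_0/\tau$, and at least $\tau\|\beta-\hat\beta\|_1/(2r_0)$ steps are needed. Taking the supremum over $\beta$ gives $T_0\ge\tau L/2$.

*Preliminaries for the upper bound.* By Proposition 2.1(ii), it suffices to construct strict steps. Suppose that $\eta$ minimizes $\phi(\beta+\cdot)+\nu\|\cdot\|_1$ for some $\nu\ge0$. For a subset $S$ of the support of $\eta$, write

$$
\phi_S=\phi(\beta+\eta_S),\qquad [S]=\|\eta_S\|_1,\qquad t_S=\sum_{j\in S}|a_j\eta_j|.
$$

Then $\tau[S]\le t_S\le[S]$. Because the penalty is separable, disjoint sets $R,U,V$ satisfy

$$
|\phi_{R\cup U\cup V}-\phi_{R\cup U}-\phi_{R\cup V}+\phi_R|=|\eta_U^TB\eta_V|\le[U][V]. \tag{11}
$$

If $R,U,V$ partition the support, optimality of $\eta$ gives $\phi_{R\cup U\cup V}-\phi_{R\cup U}\le-\nu[V]$. For such a partition, (11) then implies

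$$
\phi_{R\cup V}-\phi_R\le[V]\,([U]-\nu). \tag{12}
$$

Finally, let $r'=r(\beta+\eta)$. Comparing $\eta$ with $\hat\beta-\beta$ gives $r'^2/2\le\nu\|\beta+\eta-\hat\beta\|_1\le\nu Lr'$, and so

$$
\nu\ge r'/(2L). \tag{13}
$$

*Initial steps.* We omit any step that would not change the iterate. First move $\beta_0$ so that $w=0$.

Let $\eta$ minimize $\phi(\beta+\cdot)+\|\cdot\|_1^2$, and put $\rho=\|\eta\|_1$. The subgradient optimality condition shows that the preliminaries apply with $\nu=2\rho$. If $\rho=0$, then $\beta=\hat\beta$ and we are done. Otherwise, let $M_1=\{j:a_j\eta_j>0\}$ and $M_2=\{j:a_j\eta_j<0\}$, and take three steps:

1. Add $\eta_{M_1}$ to $\beta$, which makes $w=t_{M_1}$.
2. Move $\beta_0$ so that $w=-t_{M_1}/2$.
3. Add $\eta_{M_2}$ to $\beta$.

The second step is clearly strict. At a vertex $S$ of the first or third step, $w^2/2$ rises by at most $\rho[S]/2$, while $\phi$ falls by at least $\rho[S]$ by (12). These steps are therefore strict too. By (13), the resulting point satisfies

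$$
|w|\ge\frac{\tau\rho}2\ge\frac{\tau\,r(\beta)}{8L}. \tag{14}
$$

*A round of two steps.* Suppose $W=|w|>0$ and $\beta\ne\hat\beta$. Put $\rho=\tau W/8$, and let $\eta$ minimize $\phi(\beta+\cdot)$ subject to $\|\eta\|_1\le\rho$. The preliminaries apply with $\nu$ equal to a Lagrange multiplier. Unless $\beta+\eta=\hat\beta$, we have $\nu>0$ and $\|\eta\|_1=\rho$.

Now let $M_1=\{j:wa_j\eta_j<0\}$ and $M_2=\{j:wa_j\eta_j>0\}$. For $l=1,2$, step $l$ adds $\eta_{M_l}$ to $\beta$. At the same time, it moves $\beta_0$ so that $w$ changes sign and has a new modulus $W_l$.

To define these moduli, put $W_0=W$, $P_1=\emptyset$ and $P_2=M_1$, and let

$$
\Gamma_l=\min_{S\subseteq M_l}\big\{\phi_{P_l}-\phi_{P_l\cup(M_l\setminus S)}+3\rho[S]\big\},\qquad
W_l^2=W_{l-1}^2+2\Gamma_l-\omega.
$$

Here $\omega=\rho\min\{\nu,\rho\}/2$ if $\beta+\eta\ne\hat\beta$, and $\omega=\rho^2$ otherwise. In both cases $0<\omega\le\rho^2$.

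By (12), $\Gamma_l\ge-\rho^2$. Hence $W_l^2\ge W^2-6\rho^2$, and $W_l\ge3W/4$ for $l=0,1,2$. Since $\tau[S]\le t_S\le\rho\le W_l$,

$$
\tfrac12(W_l-t_S)^2\le\tfrac12W_l^2-\tfrac12W_lt_S\le\tfrac12W_l^2-3\rho[S]. \tag{15}
$$

The vertices of step $l$ are of two types, each indexed by $S\subseteq M_l$.

- A vertex with the old intercept has slopes $\beta+\eta_{P_l\cup S}$ and $|w|=W_{l-1}-t_S$. By (12) and (15), its objective value is below that at the start of the step by at least $2\rho[S]$.
- A vertex with the new intercept has slopes $\beta+\eta_{P_l\cup(M_l\setminus S)}$ and $|w|=W_l-t_S$. By (15), its objective value minus that at the start of the step is at most $(W_l^2-W_{l-1}^2)/2-\Gamma_l=-\omega/2$.

Both steps are therefore strict.

We next bound $\Gamma_1+\Gamma_2$. Let $S_1$ and $S_2$ attain the two minima, and put $U=S_1\cup S_2$ and $V=(M_1\cup M_2)\setminus U$. Apply (11) to the sets $M_1\setminus S_1$, $S_1$ and $M_2\setminus S_2$, and then apply (12) with $R=\emptyset$. This gives

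$$
\begin{aligned}
\Gamma_1+\Gamma_2&=\phi_\emptyset-\phi_{M_1\setminus S_1}+\phi_{M_1}-\phi_{M_1\cup(M_2\setminus S_2)}+3\rho[U]\\
&\ge\phi_\emptyset-\phi_V+2\rho[U]\\
&\ge\nu[V]+\rho[U]\ \ge\ \min\{\nu,\rho\}\,\|\eta\|_1.
\end{aligned}
$$

By (13), a round that does not end at $\hat\beta$ therefore satisfies

$$
W_2^2\ge W^2+\min\Big\{\frac{\tau^2W^2}{64},\ \frac{\tau Wr'}{16L}\Big\}. \tag{16}
$$

Write $r=r(\beta)$. In such a round, $\rho<\|\beta-\hat\beta\|_1\le Lr$. Comparing $\eta$ with the move of $\ell_1$ length $\rho$ towards $\hat\beta$ and using convexity gives $r'^2\le r^2-\rho r/L$. Consequently,

$$
r'\le r-\frac{\tau W}{16L}. \tag{17}
$$

*Counting the rounds.* Repeat the rounds until $\beta=\hat\beta$, and let $\chi=W/r$. We use (16), the inequality $r'\le r$, and $\sqrt{1+x}\ge1+x/3$ for $0\le x\le1$. Together they show that each nonterminal round increases $\chi$ by at least

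$$
\min\Big\{\frac{\tau^2\chi}{192},\ \frac{\tau}{48L}\Big\}.
$$

Initially $\chi\ge\tau/(8L)$, by (14). Unless the process has already ended, $\chi\ge4/(\tau L)$ after $O(\tau^{-2}\log(2/\tau))$ rounds. From then on, each round adds at least $\tau/(48L)$ to $\chi$, so $\chi\ge1$ after at most $\lceil48L/\tau\rceil$ further rounds.

At that point $W\ge r$, and $W$ does not decrease in nonterminal rounds. By (17), at most $16L/\tau$ more nonterminal rounds can occur. Once $\beta=\hat\beta$, a last step sets $w=0$. Each round consists of two steps, so the total number of steps is $O(L/\tau+\tau^{-2}\log(2/\tau))$. $\square$
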